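# DIRECTIONAL CONVEXITY OF A PIECEWISE $C^2$ FUNCTION AND THE LIMITING SECOND-ORDER SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real-valued piecewise $C^2$ function $\varphi$ with polyhedral pieces, convex or not, we compute $\inf\{\langle z,u\rangle : z\in\partial^2\varphi(x,y)(u)\}$ at every $(x,y)\in\operatorname{gph}\partial\varphi$ and for every $u\ne0$. It follows that $\varphi$ is convex along a single direction $u$ exactly when this infimum is everywhere nonnegative. For continuous selections of finitely many $C^2$ functions, whose pieces may be curved, the corresponding test on a nonempty set of directions is valid throughout the class if and only if the directions span the space. This gives a Legendre–Hadamard criterion for the rank-one convexity of such selections. The criterion fails for $C^1$ functions.

*Mathematics Subject Classification*: 49J52, 49J53, 26B25.

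*Key words and phrases*: Directional convexity, Rank-one convexity, Piecewise $C^2$ function, Limiting second-order subdifferential.

## 1. INTRODUCTION

Many functions in optimization and in the calculus of variations are convex only in certain directions. A function $\varphi$ on an open convex set is *convex along* $u$ if all the functions $t\mapsto\varphi(x+tu)$ are convex. It is *$D$-convex* if it is convex along every $u\in D$. Convexity in a block of variables, separate convexity and rank-one convexity are the standard instances; see [6, 7].

For $C^2$ functions the Hessian test works one direction at a time: convexity along $u$ means that $\langle\nabla^2\varphi(x)u,u\rangle\ge0$ for all $x$. When $u$ ranges over the matrices of rank one, this is the Legendre–Hadamard condition.

For nonsmooth functions, the Hessian can be replaced by the limiting second-order subdifferential $\partial^2\varphi$. We say that $\partial^2\varphi$ is *positive semi-definite (PSD) along* $u$ if
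$$
\langle z,u\rangle\ge0\quad\text{for all }(x,y)\in\operatorname{gph}\partial\varphi\text{ and }z\in\partial^2\varphi(x,y)(u).\tag{1.1}
$$
A theorem of Poliquin and Rockafellar [13] implies that convex functions satisfy (1.1) for all $u$. Building on [2], Chieu and Yao [5] proved the converse for piecewise $C^2$ functions with polyhedral pieces. The converse is also known for $C^1$ functions [3], lower-$C^2$ functions [4] and extended-real-valued weakly convex functions [11]; see [12] for an approach through variational convexity. These results concern all directions simultaneously. Here we ask *whether (1.1), for one fixed $u$, characterizes convexity along $u$*. To our knowledge, this question has not been studied.

The difficult implication is now necessity. For convex functions it comes from the maximal monotonicity of $\partial\varphi$, whereas a function that is convex along $u$ need not even be prox-regular. Moreover, $\partial^2\varphi(x,y)(u)$ is built from directions close to $u$, along which $\varphi$ may have concave kinks.

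We show that the answer is affirmative for the class considered in [5] (Theorem 3.5). This follows from an exact formula for $\inf\{\langle z,u\rangle:z\in\partial^2\varphi(x,y)(u)\}$, valid for every function of that class (Theorem 3.4). The closest computations known to us, in [9, 10], treat convex piecewise linear and linear-quadratic functions, whose subdifferential graphs are finite unions of polyhedra. We need neither convexity nor a polyhedral graph.

For continuous selections of finitely many $C^2$ functions, the test on a nonempty set $D$ of nonzero vectors characterizes $D$-convexity precisely when $D$ spans $\mathbb R^n$ (Theorem 4.2). In particular, it characterizes rank-one convexity in that class. A single direction is again allowed if the active gradients are affinely independent (Theorem 4.4). In contrast, a separately convex function that is both $C^1$ and weakly convex can violate (1.1) in a coordinate direction (Example 4.5). Thus the characterizations through $\partial^2\varphi$ in [3, 4, 11] do not hold direction by direction, although the one in [5] does.

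Section 2 collects the tools. Section 3 treats polyhedral pieces, and Section 4 treats curved ones.

## 2. PRELIMINARIES

The notions below are standard; see [8, 14]. Throughout, $U\subset\mathbb R^n$ is open and convex, $\mathbb B$ is the closed unit ball, and $\operatorname{Lim\,sup}$ is the Painlevé–Kuratowski upper limit.

Let $f$ be lower semicontinuous and finite at $x$. Its *Fréchet subdifferential* $\widehat\partial f(x)$ consists of the vectors $y$ such that
$$
f(x')\ge f(x)+\langle y,x'-x\rangle+o(\|x'-x\|).
$$
Its *limiting subdifferential* $\partial f(x)$ is the upper limit of $\widehat\partial f(x')$ as $x'\to x$ with $f(x')\to f(x)$. For the indicator function of a locally closed set $\Omega$, these constructions give the normal cones $\widehat N(x;\Omega)$ and $N(x;\Omega)$. The graph of $N(\cdot\,;\Omega)$ is closed relative to $\Omega\times\mathbb R^n$.

If $g$ is $\ell$-Lipschitz near $x$, then
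$$
\partial(f+g)(x)\subset\partial f(x)+\partial g(x),\qquad\partial g(x)\subset\ell\,\mathbb B.\tag{2.1}
$$
In particular, $0\in\partial g(x)+N(x;\Omega)$ whenever $x$ is a local minimizer of $g$ on $\Omega$.

Let $\varphi:U\to\mathbb R$ be locally Lipschitz. Then $\partial\varphi$ is locally bounded with nonempty values, and its graph, always denoted by $G$, is closed in $U\times\mathbb R^n$. The *limiting second-order subdifferential* at $(x,y)\in G$ is
$$
\partial^2\varphi(x,y)(u)=\{z:(z,-u)\in N((x,y);G)\}.
$$
It is positively homogeneous in $u$, and it equals $\{\nabla^2\varphi(x)u\}$ if $\varphi$ is $C^2$ near $x$.

We use two calculus rules [8, Proposition 1.121 and Theorem 1.127]. If $Q$ is symmetric and $f=\varphi+\frac12\langle Q\,\cdot,\cdot\rangle$, then
$$
\partial^2f(x,y+Qx)(u)=\partial^2\varphi(x,y)(u)+Qu.\tag{2.2}
$$
If $\varphi=\theta\circ F$ near $x$, where $F$ is a $C^2$ diffeomorphism, and $y=\nabla F(x)^*\eta$, then $\eta\in\partial\theta(F(x))$ and
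$$
\partial^2\varphi(x,y)(u)=\nabla^2\langle\eta,F\rangle(x)u+\nabla F(x)^*\,\partial^2\theta(F(x),\eta)(\nabla F(x)u).\tag{2.3}
$$

**Theorem 2.1** (see [13, Theorem 2.1], [2, Theorem 3.2]). *If $\varphi:U\to\mathbb R$ is convex, then $\partial^2\varphi$ is PSD along every $u$.*

The cited results concern lower semicontinuous convex functions on $\mathbb R^n$. They apply after restricting $\varphi$ to a closed ball and extending it by $+\infty$.

**Theorem 2.2** (see [8, Theorem 3.55]). *Let $h:U\to\mathbb R$ be lower semicontinuous. If $\langle z,u\rangle\ge0$ for all $x\in U$ and $z\in\widehat\partial h(x)$, then all the functions $t\mapsto h(x+tu)$ are nondecreasing.*

We write $f'_x$ for the directional derivative $f'(x;\cdot)$. If $f$ is convex along $u$ near $x$, then so is $f'_x$, being a pointwise limit of difference quotients.

## 3. CHARACTERIZATION OF CONVEXITY ALONG ONE DIRECTION

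A function $\varphi:U\to\mathbb R$ is *piecewise $C^2$* if $U$ is covered by finitely many polyhedral convex sets $P_i$ and $\varphi=\varphi_i$ on $P_i\cap U$, where $\varphi_i\in C^2(U)$. For $U=\mathbb R^n$ this is the class of [5]. Such functions are locally Lipschitz.

Choose finitely many distinct hyperplanes $H_j=\{x:\langle a_j,x\rangle=\alpha_j\}$ so that each $P_i$ is an intersection of half-spaces bounded by them. The signs ($+$, $0$ or $-$) of the numbers $\langle a_j,x\rangle-\alpha_j$ partition $U$ into relatively open convex sets, called *cells*. After refining the cover, we assume that the pieces $P_i$ are the closures in $U$ of the open cells.

The index set $I(x)=\{i:x\in P_i\}$ is constant on each cell $C$, and we denote it by $I(C)$. Let $\operatorname{lin}C$ be the subspace parallel to $C$. If the closure of a cell $C'\ne C$ meets $C$, then it contains $C$. In that case $\operatorname{lin}C\subsetneq\operatorname{lin}C'$ and $I(C')\subset I(C)$.

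Clarke's gradient formula [14, Theorem 9.61] gives
$$
\partial\varphi(x)\subset\operatorname{co}\{\nabla\varphi_i(x):i\in I(x)\}.\tag{3.1}
$$
The functions $\varphi_i$ with $i\in I(C)$ agree on $C$. Hence, for $u\in\operatorname{lin}C$,
$$
\langle y,u\rangle=\langle\nabla\varphi_i(x),u\rangle\quad\text{whenever }x\in C,\ y\in\partial\varphi(x),\ i\in I(C),\tag{3.2}
$$
and the number
$$
q_C(x,u):=\langle\nabla^2\varphi_i(x)u,u\rangle\qquad(x\in U\cap\operatorname{cl}C)
$$
does not depend on $i\in I(C)$.

Next we describe the directional derivatives. Call the closure of a connected component of $\mathbb R^n\setminus\bigcup_ja_j^\perp$ a *sector*. Fix a finite set $E$ containing generators of every sector, and let $\mathcal L$ be the space of functions on $\mathbb R^n$ that are linear on each sector. Then $\varphi'_x\in\mathcal L$ for all $x\in U$.

If $\psi\in\mathcal L$ and $w\in\mathbb R^n$, then $\psi'_w\in\mathcal L$ and $\psi(w+e)=\psi(w)+\psi'_w(e)$ for small $e$. Therefore
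$$
\widehat\partial\psi(w)=\{y:\langle y,e\rangle\le\psi'_w(e)\text{ for all }e\in E\},\tag{3.3}
$$
and $0\in\widehat\partial\psi(w)$ if and only if $w$ is a local minimizer of $\psi$. The function $\psi'_w$, and hence both subdifferentials of $\psi$ at $w$, depend only on the signs of the numbers $\langle a_j,w\rangle$. So there are only finitely many polyhedra (3.3) for a given $\psi$, and
$$
\partial\psi'_w(0)=\partial\psi(w)\subset\partial\psi(0)=\bigcup_{w'\in\mathbb R^n}\widehat\partial\psi(w').\tag{3.4}
$$

Finally, suppose that $x\in U$ lies on exactly one $H_j$. Let $\varphi_\pm$ represent $\varphi$ near $x$ on the sides $\pm(\langle a_j,\cdot\rangle-\alpha_j)\ge0$. Then $\nabla\varphi_+(x)-\nabla\varphi_-(x)=\kappa a_j$ for some $\kappa\in\mathbb R$. We call $x$ a *concave kink* if $\kappa<0$. The hyperplane and its kinks are *transversal to $u$* if $\langle a_j,u\rangle\neq0$.

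Three lemmas are needed. The first is a directional form of the reduction to two adjacent pieces made in [5]; see [1] for related results.

**Lemma 3.1.** *A piecewise $C^2$ function $\varphi$ is convex along $u\ne0$ if and only if it has no concave kink transversal to $u$ and $\langle\nabla^2\varphi_i(x)u,u\rangle\ge0$ for all $i$ and all $x\in P_i$.*

*Proof.* When a line with direction $u$ crosses exactly one $H_j$ transversally, the slope of $\varphi$ jumps by $\kappa|\langle a_j,u\rangle|$. Both conditions are therefore necessary.

Conversely, the lines with direction $u$ that lie in some $H_j$, or meet the intersection of two of the hyperplanes, are contained in finitely many proper affine subspaces. On every other such line the two conditions make the slope nondecreasing. Convexity passes to the remaining lines by continuity. ∎

**Lemma 3.2.** *Let $\varphi$ be piecewise $C^2$, and let $M>0$ bound all $\|\nabla^2\varphi_i\|$ near $x$. For all sufficiently small $w$, the Hausdorff distance between $\partial\varphi(x+w)$ and $\partial\varphi'_x(w)$ is at most $M\|w\|$. In particular,*
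$$
\partial\varphi(x)=\partial\varphi'_x(0),\qquad\operatorname*{Lim\,sup}_{s\downarrow0}\partial\varphi(x-su)=\partial\varphi'_x(-u).\tag{3.5}
$$

*Proof.* For small $\delta>0$, the closed convex sets $(P_i-x)\cap\delta\mathbb B$ with $i\in I(x)$ cover $\delta\mathbb B$. On the $i$-th set,
$$
g(w):=\varphi(x+w)-\varphi'_x(w)=\varphi_i(x+w)-\langle\nabla\varphi_i(x),w\rangle.
$$
Thus $g$ is $M\delta$-Lipschitz on $\delta\mathbb B$. For $\|w\|<\delta$, apply (2.1) with $g$ and with $-g$, and let $\delta\downarrow\|w\|$. ∎

Call $(x,y)\in G$ a *$u$-end* if $y$ is a local minimizer of $\langle\cdot,u\rangle$ on $\partial\varphi(x)$ and
$$
y\notin\operatorname*{Lim\,sup}_{s\downarrow0}\partial\varphi(x-su).
$$
At such a point the graph can be continued neither by lowering $\langle y,u\rangle$ with $x$ fixed nor by moving $x$ in the direction $-u$. For instance, with $n=1$ and $u=1$, the function $|x|$ has no end, and the only end of $-|x|$ is $(0,-1)$.

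**Lemma 3.3.** *Let $\varphi$ be piecewise $C^2$ and $u\ne0$.*

(i) *If $x$ is a concave kink transversal to $u$, then $(x,y)$ is a $u$-end for some $y$.*

(ii) *If $\varphi'_x$ is convex along $u$, then $(x,y)$ is a $u$-end for no $y$.*

*Proof.* (i) Near $x$ we have $\varphi=\min\{\varphi_+,\varphi_-\}$. So $\partial\varphi(x)$ consists of the two distinct points $\nabla\varphi_\pm(x)$, and only one of them belongs to the upper limit in (3.5).

(ii) Let $y$ be a local minimizer of $\langle\cdot,u\rangle$ on $\partial\varphi(x)$, and put $\psi=\varphi'_x-\langle y,\cdot\rangle$. Then $\psi\in\mathcal L$ is convex along $u$, and $0$ is a local minimizer of $\langle\cdot,u\rangle$ on $\partial\psi(0)$. By (3.5), we must show that $0\in\partial\psi(-u)$.

Let $S$ be the set of local minimizers of $\psi$. It is invariant under positive scaling, and it is nonempty by (3.4). We establish two properties of $S$.

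(A) *If $w\in S$, then $w-su\in S$ for all small $s>0$.*

The function $\chi=\psi'_w$ is nonnegative. Let $p$ be a point of the closed cone $Z=\{\chi=0\}$ nearest to $-u$, and put $\nu=-u-p$. Since $Z$ is a cone, $\langle\nu,p\rangle=0$, and so $\langle\nu,u\rangle=-\|\nu\|^2$.

For every $e\in E$ we have $\chi'_p(e)\ge0$. If $\chi'_p(e)=0$, then $p+te\in Z$ for small $t>0$, whence $\langle\nu,e\rangle\le0$. By (3.3) and (3.4),
$$
t\nu\in\widehat\partial\chi(p)\subset\partial\chi(0)\subset\partial\psi(0)\quad\text{for all small }t>0.
$$
The local minimality of $0$ forces $\nu=0$. Thus $\chi(-u)=0$, so the points $-su$ with $s>0$ minimize $\chi$. This proves (A).

(B) *If $w+su\in S$ for all small $s>0$, then $w\in S$.*

Now $u$ is a local minimizer of $\chi=\psi'_w$. By homogeneity $\chi(u)=0$, and hence $\chi\ge0$ near $u$. Fix $e\in\mathbb R^n$. The function $g(t)=\chi(e+tu)$ is convex. It is bounded on $[0,\infty)$, because $\chi$ is Lipschitz and $\chi(tu)=0$ there. Hence $g$ is nonincreasing. For large $t$ we have $g(t)=t\chi(u+e/t)\ge0$. Therefore $\chi(e)=g(0)\ge0$, which proves (B).

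Take $w\in S$, and let $T$ be the supremum of the numbers $\tau\ge0$ with $[w,w-\tau u]\subset S$. By (A), $T>0$. If $T$ were finite, (B) would give $w-Tu\in S$, and (A) would contradict the definition of $T$. Hence $w/t-u\in S$ for all $t>0$. Letting $t\to\infty$, we obtain $0\in\partial\psi(-u)$. ∎

We come to the main result. Call a cell $C$ *active* at $(\bar x,\bar y)\in G$ if $(\bar x,\bar y)$ lies in the closure of $\{(x,y)\in G:x\in C\}$. We use the convention $\inf\emptyset=\min\emptyset=+\infty$.

**Theorem 3.4.** *Let $\varphi:U\to\mathbb R$ be piecewise $C^2$, $(\bar x,\bar y)\in G$ and $u\ne0$. Let $\mathcal C$ be the family of cells $C$ that are active at $(\bar x,\bar y)$ and satisfy $u\in\operatorname{lin}C$. Then*
$$
\inf_{z\in\partial^2\varphi(\bar x,\bar y)(u)}\langle z,u\rangle=
\begin{cases}
-\infty&\text{if $(\bar x,\bar y)$ lies in the closure of the set of $u$-ends},\\[2pt]
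\displaystyle\min_{C\in\mathcal C}q_C(\bar x,u)&\text{otherwise.}
\end{cases}
$$

*Proof.* We may assume that $\|u\|=1$. Let $M>0$ bound all $\|\nabla^2\varphi_i\|$ on a neighborhood of $\bar x$.

**Case 1.** *There are $u$-ends $(x_l,y_l)\to(\bar x,\bar y)$.*

The set $\{w:y_l\in\partial\varphi'_{x_l}(w)\}$ is closed, and membership in it depends only on the signs of the $\langle a_j,w\rangle$. So it is a finite union of polyhedral cones, and only finitely many such sets occur. Passing to a subsequence, we assume that it is the same set $K$ for all $l$. By (3.5), $0\in K$ and $-u\notin K$.

Let $p$ be a point of $K$ nearest to $-u$, and put $\nu=-u-p$. Then $\|p\|\le1$ and $\langle\nu,u\rangle=-\|\nu\|^2<0$. Choose $\delta\in(0,1]$ so that $p+\delta\mathbb B$ meets only those of the polyhedral cones forming $K$ that contain $p$. Since $p$ is the projection of $-u$ onto each of them,
$$
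\langle\nu,w-p\rangle\le0\quad\text{for all }w\in K\cap(p+\delta\mathbb B).\tag{3.6}
$$
Put $R=5M/\delta$. Neither $\nu$ nor $R$ depends on $l$.

Fix $\lambda>0$, $\varepsilon\in(0,1)$ and a large $l$. Write $(x,y)=(x_l,y_l)$ and $\psi=\varphi'_x$. There are finitely many sets $\partial\psi(w)$, each a compact subset of $\partial\varphi(x)$. Since $(x,y)$ is a $u$-end, we can therefore find $\rho>0$ such that
$$
\eta\in\partial\psi(w),\ \ \|\eta-y\|\le2\rho\quad\Longrightarrow\quad w\in K\ \text{ and }\ \langle\eta-y,u\rangle\ge0.\tag{3.7}
$$
For small $s>0$, we minimize
$$
f(x',y')=\langle u,y'-y\rangle-\lambda\langle\nu,x'-x-sp\rangle+R\|x'-x-sp\|+\varepsilon\|y'-y\|
$$
over the compact set
$$
G_s=\{(x',y')\in G:\ \|x'-x-sp\|\le s\delta,\ \|y'-y\|\le\rho\}.
$$

Since $y\in\partial\psi(p)$, Lemma 3.2 provides a point $(x+sp,y')\in G_s$ with $\|y'-y\|\le Ms$. At this point $f\le2Ms$.

On the other hand, let $(x',y')\in G_s$ and write $x'=x+sw$. Then $\|w-p\|\le\delta$ and $\|w\|\le2$. Lemma 3.2 gives $\eta\in\partial\psi(w)$ with $\|\eta-y'\|\le2Ms\le\rho$. By (3.7) and (3.6),
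$$
f(x',y')\ge-2Ms+R\|x'-x-sp\|+\varepsilon\|y'-y\|.
$$
Consequently, a minimizer $(x^s,y^s)$ satisfies
$$
R\|x^s-x-sp\|+\varepsilon\|y^s-y\|\le4Ms.
$$
For small $s$, both inequalities defining $G_s$ are strict at this point. It is thus a local minimizer of $f$ on $G$, and (2.1) yields
$$
(z,-v)\in N((x^s,y^s);G)\quad\text{with}\quad\|z-\lambda\nu\|\le R,\quad\|v-u\|\le\varepsilon.
$$

Let first $s\downarrow0$, then $\varepsilon\downarrow0$, and finally $l\to\infty$. These normals stay bounded, so we obtain $z\in\partial^2\varphi(\bar x,\bar y)(u)$ with $\|z-\lambda\nu\|\le R$. Hence $\langle z,u\rangle\le R-\lambda\|\nu\|^2$. As $\lambda>0$ is arbitrary, the infimum is $-\infty$.

**Case 2.** *Some neighborhood of $(\bar x,\bar y)$ contains no $u$-end.*

Let $z\in\partial^2\varphi(\bar x,\bar y)(u)$. We first show that $\langle z,u\rangle\ge q_C(\bar x,u)$ for some $C\in\mathcal C$. Choose $(x_l,y_l)\to(\bar x,\bar y)$ in $G$ and $(z_l,u_l)\to(z,u)$ with
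$$
(z_l,-u_l)\in\widehat N((x_l,y_l);G).\tag{3.8}
$$
In particular, $-u_l\in\widehat N(y_l;\partial\varphi(x_l))$.

By (3.3)–(3.5), the set $\partial\varphi(x_l)$ is a finite union of polyhedra whose constraint normals lie in $E$. Its Fréchet normal cone at $y_l$ is the intersection of the normal cones to those polyhedra that contain $y_l$. It is thus an intersection of cones generated by subsets of $E$. Only finitely many such intersections exist, and they are closed. Therefore $-u\in\widehat N(y_l;\partial\varphi(x_l))$ for large $l$. For a finite union of polyhedra, this says that $y_l$ is a local minimizer of $\langle\cdot,u\rangle$.

Since $(x_l,y_l)$ is not a $u$-end, (3.5) gives $y_l\in\partial\varphi'_{x_l}(-u)$. By Lemma 3.2, for every small $s>0$ there is
$$
y(s)\in\partial\varphi(x_l-su)\quad\text{with}\quad\|y(s)-y_l\|\le Ms.
$$
The points $x_l-su$ with small $s>0$ lie in a single cell $C$. Passing to a subsequence, we assume that $C$ does not depend on $l$. Then $C\in\mathcal C$. From (3.2) and $y(s)\to y_l$ we get
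$$
\langle y(s)-y_l,u\rangle=-s\,q_C(x_l,u)+o(s).
$$
By (3.8),
$$
-s\langle z_l,u\rangle-\langle u_l,y(s)-y_l\rangle\le o(s).
$$
Dividing by $s$ and letting $s\downarrow0$, we find
$$
\langle z_l,u\rangle\ge q_C(x_l,u)-M\|u_l-u\|.
$$
In the limit, $\langle z,u\rangle\ge q_C(\bar x,u)$.

It remains to show that each value $q_C(\bar x,u)$ with $C\in\mathcal C$ is attained. Among the active cells whose closure contains $C$, choose one of largest dimension, say $C'$, and fix $i\in I(C')$. Then $u\in\operatorname{lin}C'$ and $i\in I(C)$. Take $(x_l,y_l)\to(\bar x,\bar y)$ in $G$ with $x_l\in C'$.

All points of $G$ close to $(\bar x,\bar y)$ lie over active cells. A cell other than $C'$ whose closure contains $x_l$ has larger dimension than $C'$ and contains $C$ in its closure, so it is not active. Hence, for large $l$, every $(x,y)\in G$ close to $(x_l,y_l)$ has $x\in C'$. By (3.2), such points satisfy
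$$
\langle y-y_l,u\rangle=\langle\nabla^2\varphi_i(x_l)u,x-x_l\rangle+o(\|x-x_l\|).
$$
Thus $(\nabla^2\varphi_i(x_l)u,-u)\in\widehat N((x_l,y_l);G)$. In the limit, $z=\nabla^2\varphi_i(\bar x)u$ belongs to $\partial^2\varphi(\bar x,\bar y)(u)$, and $\langle z,u\rangle=q_C(\bar x,u)$. ∎

**Remark.** At a concave kink between two pieces, an unbounded ray in $\partial^2\varphi$ was computed in [5]. Theorem 3.4 identifies all points and directions at which $\langle z,u\rangle$ is unbounded below, however many pieces meet there. At all other points it also determines the domain: $\partial^2\varphi(\bar x,\bar y)(u)\ne\emptyset$ if and only if $\mathcal C\ne\emptyset$.

**Theorem 3.5.** *Let $\varphi:U\to\mathbb R$ be piecewise $C^2$ and let $u\in\mathbb R^n$. Then $\varphi$ is convex along $u$ if and only if $\partial^2\varphi$ is PSD along $u$.*

*Proof.* We may assume that $u\ne0$. If $\varphi$ is convex along $u$, then there are no $u$-ends by Lemma 3.3(ii), and all the numbers $q_C(x,u)$ are nonnegative by Lemma 3.1. Theorem 3.4 gives (1.1).

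Conversely, (1.1) excludes $u$-ends by Theorem 3.4. By Lemma 3.3(i), there is then no concave kink transversal to $u$. On the open cells, (1.1) reads $\langle\nabla^2\varphi_i(x)u,u\rangle\ge0$, and this extends to $P_i$ by continuity. Lemma 3.1 completes the proof. ∎

Letting $u$ range over $\mathbb R^n$, we recover [5, Theorem 3.3]. We can also compute the exact local modulus of convexity along $u$ from second-order data at a single point $\bar x$.

**Theorem 3.6.** *Let $\varphi:U\to\mathbb R$ be piecewise $C^2$, $\bar x\in U$ and $u\ne0$. Then*
$$
\inf\{\langle z,u\rangle:y\in\partial\varphi(\bar x),\ z\in\partial^2\varphi(\bar x,y)(u)\}
=\liminf_{x\to\bar x,\ s\downarrow0}\frac{\varphi(x+su)-2\varphi(x)+\varphi(x-su)}{s^2}.
$$
*The common value is $-\infty$ if $\bar x$ lies in the closure of the set of concave kinks transversal to $u$. Otherwise it is $m:=\min_{i\in I(\bar x)}\langle\nabla^2\varphi_i(\bar x)u,u\rangle$.*

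*Proof.* Assume that $\|u\|=1$. In the first case, Lemma 3.3(i) and the local boundedness of $\partial\varphi$ give $u$-ends converging to some $(\bar x,y)\in G$. So the left side is $-\infty$ by Theorem 3.4. The right side is $-\infty$ too, since at each such kink the quotient tends to $-\infty$ as $s\downarrow0$.

In the second case, Lemma 3.1 shows that for each $\mu<m$ the function $\varphi-\frac\mu2\|\cdot\|^2$ is convex along $u$ on a ball around $\bar x$. Hence the right side is at least $m$. Moreover, $\varphi'_x$ is convex along $u$ for $x$ near $\bar x$. By Lemma 3.3(ii) and Theorem 3.4, the left side is also at least $m$. Both reverse inequalities follow by approaching $\bar x$ through the interior of a piece $P_i$ for which the minimum is attained. ∎

## 4. CHARACTERIZATION OF $D$-CONVEXITY FOR CURVED PIECES

A continuous function $\varphi:U\to\mathbb R$ is a *$C^2$ selection* if there are $\varphi_1,\dots,\varphi_k\in C^2(U)$ with $\varphi(x)\in\{\varphi_1(x),\dots,\varphi_k(x)\}$ for all $x$. Put $A(x)=\{i:\varphi_i(x)=\varphi(x)\}$.

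We use the following facts from [15, Chapter 4]. A $C^2$ selection is locally Lipschitz and directionally differentiable, and
$$
\partial\varphi(x)\subset\operatorname{co}\{\nabla\varphi_i(x):i\in A(x)\}.
$$
Its directional derivative $\varphi'_x$ is a continuous selection of the linear functions $\langle\nabla\varphi_i(x),\cdot\rangle$, $i\in A(x)$. Hence $\varphi'_x$ is piecewise linear with polyhedral pieces.

Sufficiency of the test holds in this whole class. The proof adapts the standard scalarization of coderivatives, used for instance in [4].

**Lemma 4.1.** *If $\varphi$ is a $C^2$ selection and $\partial^2\varphi$ is PSD along $u\ne0$, then $\varphi$ is convex along $u$.*

*Proof.* The function $h(x)=\min\{\langle y,u\rangle:y\in\partial\varphi(x)\}$ is finite and lower semicontinuous. Let $z\in\widehat\partial h(x)$, and let $y$ attain the minimum. For $(x',y')\in G$,
$$
\langle y'-y,u\rangle\ge h(x')-h(x)\ge\langle z,x'-x\rangle+o(\|x'-x\|).
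$$
So $(z,-u)\in\widehat N((x,y);G)$, and therefore $\langle z,u\rangle\ge0$. By Theorem 2.2, $h$ is nondecreasing in the direction $u$.

The sets $\{\varphi_i=\varphi_j,\ \nabla\varphi_i\ne\nabla\varphi_j\}$ are hypersurfaces and have measure zero. Outside them the active gradients coincide, so $\varphi$ is differentiable and $\langle\nabla\varphi,u\rangle=h$. By Fubini's theorem, on almost every line with direction $u$ the function $\varphi$ is an integral of a nondecreasing function. It is convex on those lines, and by continuity on all lines with direction $u$. ∎

**Theorem 4.2.** *For a nonempty set $D\subset\mathbb R^n\setminus\{0\}$, the following are equivalent:*

(a) *$D$ spans $\mathbb R^n$;*

(b) *every $C^2$ selection $\varphi$ on an open convex subset of $\mathbb R^n$ is $D$-convex if and only if $\partial^2\varphi$ is PSD along all $u\in D$.*

*Proof.* (a)$\Rightarrow$(b). By Lemma 4.1, only necessity needs proof. Let $\varphi$ be $D$-convex. Each $\varphi'_x$ is piecewise linear and $D$-convex, and every hyperplane is transversal to some vector of $D$. By Lemma 3.1, $\varphi'_x$ has no concave kink at all. By the same lemma, $\varphi'_x$ is convex.

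Fix $\bar x\in U$, $u\in D$ and $\varepsilon>0$. The interiors $O_i$ of the sets $\{\varphi=\varphi_i\}$ have dense union in $U$. So near $\bar x$, the function $\varphi$ is a selection of those $\varphi_i$ for which $\bar x\in\operatorname{cl}O_i$. We discard the others. The remaining ones satisfy $\langle\nabla^2\varphi_i(\bar x)u,u\rangle\ge0$.

Let $\Pi$ be the orthogonal projector onto $u^\perp$, and put $Q=\varepsilon\,\mathrm{Id}+R\,\Pi$. For large $R$, all the matrices $\nabla^2\varphi_i(\bar x)+Q$ are positive definite (Finsler's lemma). Thus, on a ball around $\bar x$, the function $f=\varphi+\frac12\langle Q\,\cdot,\cdot\rangle$ is a selection of functions with positive definite Hessians.

We claim that $f$ is convex on this ball. Otherwise, along some segment, the difference $g$ between $f$ and an affine function has a local maximum at an interior point $t_0$. Then $g'_-(t_0)\ge0\ge g'_+(t_0)$. Convexity of the directional derivatives gives $g'_-(t_0)\le g'_+(t_0)$, so both one-sided derivatives vanish. Along some sequence $t_l\downarrow t_0$, the function $g$ agrees with a single $C^2$ function $g_i$ with $g_i''>0$. Hence $g_i(t_0)=g(t_0)$ and $g_i'(t_0)=0$. This gives $g(t_l)>g(t_0)$, a contradiction.

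Now Theorem 2.1 and (2.2) yield $\langle z,u\rangle+\varepsilon\|u\|^2\ge0$ for all $y\in\partial\varphi(\bar x)$ and $z\in\partial^2\varphi(\bar x,y)(u)$. Let $\varepsilon\downarrow0$.

(b)$\Rightarrow$(a). Suppose that $D$ does not span $\mathbb R^n$. Choose orthonormal coordinates in which $e_1$ is a positive multiple of some $u\in D$ and $e_2\perp D$. With $t^+=\max\{t,0\}$, put
$$
\varphi(x)=\big((x_1^+)^2-x_2^+\big)^+.\tag{4.1}
$$
This is a continuous selection of $0$, $x_1^2$ and $x_1^2-x_2$. For fixed $x_2$ it is convex in the other variables, so it is $D$-convex.

On the cusp $\{x_1>0,\ 0<x_2<x_1^2\}$ the gradient is $2x_1e_1-e_2$. Hence $-e_2\in\partial\varphi(0)$. The function is nondecreasing in $x_1$ and vanishes for $x_1<0$. So every $(x,y)\in G$ with $y\ne0$ has $x_1\ge0$ and $y_1\ge0$. It follows that $(-e_1,-e_1)\in\widehat N((0,-e_2);G)$, and therefore $-e_1\in\partial^2\varphi(0,-e_2)(e_1)$. Thus $\partial^2\varphi$ is not PSD along $u$. ∎

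The matrices of rank one span $\mathbb R^{m\times n}$. We therefore obtain a nonsmooth Legendre–Hadamard criterion that places no condition on the interfaces between the pieces.

**Corollary 4.3.** *A $C^2$ selection $W$ on an open convex subset of $\mathbb R^{m\times n}$ is rank-one convex if and only if*
$$
\langle Z,a\otimes b\rangle\ge0\quad\text{for all }a\in\mathbb R^m,\ b\in\mathbb R^n,\ (X,Y)\in\operatorname{gph}\partial W,\ Z\in\partial^2W(X,Y)(a\otimes b).
$$

In (4.1), two interfaces are tangent to each other. Under a nondegeneracy condition that excludes this, Theorem 3.5 extends to curved pieces.

**Theorem 4.4.** *Let $\varphi$ be a $C^2$ selection such that, at each $x\in U$, the vectors $\nabla\varphi_i(x)$, $i\in A(x)$, are affinely independent. Then, for every $u\ne0$, the function $\varphi$ is convex along $u$ if and only if $\partial^2\varphi$ is PSD along $u$.*

*Proof.* Sufficiency is Lemma 4.1. Let $\varphi$ be convex along $u$, and let $z\in\partial^2\varphi(\bar x,\bar y)(u)$. Working near $\bar x$, we may assume that $A(\bar x)=\{1,\dots,k\}$.

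Complete $\varphi_2-\varphi_1,\dots,\varphi_k-\varphi_1$ by affine functions to a $C^2$ diffeomorphism $F$ from a neighborhood of $\bar x$ onto an open ball. Put $\theta=\varphi\circ F^{-1}$, $\theta_i=\varphi_i\circ F^{-1}$ and $\xi=F(\bar x)$. The differences $\theta_i-\theta_j$, $i\ne j$, are nonzero linear functions. On each open cell determined by their kernels, $\theta$ agrees with a single $\theta_i$, by connectedness. So $\theta$ is piecewise $C^2$.

Since $\varphi'_x=\theta'_{F(x)}\circ\nabla F(x)$, the function $\theta'_{F(x)}$ is convex along $\nabla F(x)u$. Put $v=\nabla F(\bar x)u$. For $x$ near $\bar x$, each of the above kernels that is transversal to $v$ is also transversal to $\nabla F(x)u$. By Lemma 3.1, $\theta'_{F(x)}$ is convex along $v$. By Lemma 3.3(ii), $\theta$ has no $v$-ends over a neighborhood of $\xi$.

By (2.3), there are $\eta\in\partial\theta(\xi)$ and $\zeta\in\partial^2\theta(\xi,\eta)(v)$ with
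$$
\langle z,u\rangle=\langle\zeta,v\rangle+\langle\eta,\nabla^2F(\bar x)(u,u)\rangle.
$$
Theorem 3.4 provides a cell $C$, active at $(\xi,\eta)$, with $v\in\operatorname{lin}C$ and $\langle\zeta,v\rangle\ge q_C(\xi,v)$. Let $J$ index the functions $\theta_i$ that represent $\theta$ on the pieces containing $C$. Passing to the limit in (3.1) along $C$, we can write $\eta$ as a convex combination $\sum_{i\in J}\lambda_i\nabla\theta_i(\xi)$. Hence
$$
\langle z,u\rangle\ge\sum_{i\in J}\lambda_i\Big(\langle\nabla^2\theta_i(\xi)v,v\rangle+\langle\nabla\theta_i(\xi),\nabla^2F(\bar x)(u,u)\rangle\Big)
=\sum_{i\in J}\lambda_i\langle\nabla^2\varphi_i(\bar x)u,u\rangle.
$$
Each $\varphi_i$ with $i\in J$ agrees with $\varphi$ on an open set whose closure contains $\bar x$. The last sum is therefore nonnegative. ∎

Our final example shows that, in Theorem 4.2 and Corollary 4.3, the piecewise structure cannot be replaced by $C^1$ smoothness.

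**Example 4.5.** Near the origin of $\mathbb R^2$, put $b=b(x)=(-\ln\|x\|)^{1/3}$ and
$$
\varphi(x)=\tfrac14x_1^2-b\,x_1x_2+\tfrac12b^2x_2^2,\qquad\varphi(0)=0.
$$
For $\beta\in\{b,b^2\}$ we have $\|x\|\,\|\nabla\beta\|+\|x\|^2\|\nabla^2\beta\|\to0$ as $x\to0$. Consequently,
$$
\nabla\varphi(x)=Bx+o(\|x\|),\qquad\nabla^2\varphi(x)=B+o(1),\qquad B=\begin{pmatrix}1/2&-b\\-b&b^2\end{pmatrix}.
$$
In particular, $\varphi$ is $C^1$. Near the origin, the diagonal entries of $B$ are at least $\frac12$, and $B+\frac12\mathrm{Id}$ is positive semi-definite. So on a small disc, $\varphi$ is separately convex and $\varphi+\frac12\|\cdot\|^2$ is convex. Thus $\varphi$ is also weakly convex and lower-$C^2$.

However, $b\to\infty$ as $x\to0$, and so $y=\nabla\varphi(x)$ satisfies
$$
y_1+\tfrac12x_1=-y_2/b+o(\|x\|)=o(\|x\|+\|y\|).
$$
Therefore $-\frac12e_1\in\partial^2\varphi(0,0)(e_1)$, and $\partial^2\varphi$ is not PSD along $e_1$.

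The same computation applies on $\mathbb R^{2\times2}$ to
$$
W(X)=\tfrac14(X_{11}^2+X_{12}^2+X_{21}^2)-b\det X+\tfrac12b^2X_{22}^2,\qquad b=(-\ln\|X\|)^{1/3},\qquad W(0)=0,
$$
with $X_{11},X_{22}$ in the roles of $x_1,x_2$. Since the determinant vanishes on matrices of rank one, $W$ is a rank-one convex $C^1$ function near $0$. Yet $\partial^2W$ is not PSD along $e_1\otimes e_1$.
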